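# Exact Convergence Rates of Deep Ritz Methods in Lebesgue Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the deep Ritz method (DRM) are proved in the $H^1$ norm, whereas computations usually report the $L^2$ error. We determine the $L^p$ error, $1\le p\le2$, of DRM with Monte Carlo sampling and boundary penalty for the Dirichlet problem with bounded data on the $d$-dimensional cube. The trial functions are $\mathrm{ReLU}^2$ networks with bounded gradient, arbitrary depth and finite precision weights. With $n$ samples, the worst-case error, averaged over network sizes between $K$ and $2K$, is of exact order
$$K^{-2/d}+(K/n)^{\min\{1,\,1/p+1/d\}}$$
up to logarithms. Hence the best $L^2$ rate of the method is $n^{-2(d+2)/(d(d+6))}$, and a data-driven choice of size attains it. We also prove a maximum norm estimate, which is sharp for $K\ge\sqrt n$. The proof treats the trained network as a local almost minimizer of the energy and applies the methods of elliptic regularity theory to its error.

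## 1 Introduction

The deep Ritz method [2] solves an elliptic equation by minimizing a sampled energy over a class of neural networks. A main goal of its theory is an error analysis comparable to that of finite elements. The finite element theory starts with Céa's lemma in the energy norm. It then gives an additional order of convergence in $L^2$, local estimates and maximum norm estimates [14, 15]. For neural networks, the a priori theory has concentrated on the first step.

There are three obstacles to going further. Networks do not form a linear space, so Galerkin orthogonality is lost. The sampled energy is reliable only under a bound on the gradient of the network, and this constraint restricts the admissible variations. Finally, a network is free to spend all its parameters on overfitting in one small region. We show that the first two obstacles can be overcome, and that the third changes the convergence rate.

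### 1.1 Related works and contributions

Duan, Jiao, Lai, Lu, Quan and Yang [1] studied DRM with boundary penalty for $\mathrm{ReLU}^2$ networks with bounded values and gradients. They obtained the $H^1$ rate $n^{-1/(3(d+2))}$, up to logarithms. The Neumann problem is treated in [3], and the penalty method with exact integration in [4]. For trial functions satisfying the boundary condition, Lu, Chen, Lu, Ying and Blanchet [5] used localization to obtain the $H^1$ rate $n^{-1/(d+2)}$ for $H^2$ solutions. Recent work on optimization error and on Barron spaces also uses the energy norm [6, 7].

Duality arguments have been used for linear kernel spaces [8] and for a posteriori estimates [9]. The best a priori $L^2$ bound known to us for sampled DRM with networks and $H^2$ solutions is the energy bound $n^{-1/(d+2)}$ itself.

Let $u^*$ be the solution with source $f$, and let $\widehat u_k$ minimize the sampled energy over networks with at most $k$ parameters. Put
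$$\mathcal R_p(K,n)=\sup_{|f|\le1}\ \frac1K\sum_{k=K}^{2K-1}\mathbb E\|\widehat u_k-u^*\|_{L^p(\Omega)},\qquad \beta_p=\min\Big\{1,\frac1p+\frac1d\Big\}.$$
Our contributions are the following, with logarithms omitted.

- For $1\le p\le2$ we prove matching upper and lower bounds
$$\mathcal R_p(K,n)\approx K^{-2/d}+(K/n)^{\beta_p},$$
see Theorem 4. The statistical term changes its form at $p=d/(d-1)$. The lower bounds hold for each individual size and every penalty parameter.
- We find the best rates of the method. They are $n^{-2/(d+2)}$ for $p\le d/(d-1)$, and
$$n^{-\frac{2(d+2)}{d(d+6)}}\quad\text{in }L^2,\quad\text{attained at }K= n^{\frac{d+2}{d+6}},$$
see Corollary 1. For $d\ge3$, the size $n^{d/(d+2)}$ suggested by the energy analysis is too large for $L^2$. It gives exactly $n^{-1/d}$.
- We prove $\mathcal R_\infty(K,n)\lessapprox K^{-1/d}+(K/n)^{1/d}$, which gives the uniform rate $n^{-1/(2d)}$. Interpolating the energy estimate with the gradient bound gives only $n^{-2/(d(d+2))}$.
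- We develop a local theory for trained networks. Theorem 1 splits the error into a uniformly small part and a part whose energy is purely statistical. Lemma 6 bounds the residual on every cell at intermediate scales, even where the gradient constraint is active.

Several ideas come from earlier work. Błasiok, Gopalan, Hu, Kalai and Nakkiran [10] observed, in a study of calibration, that at most sizes an optimal network gains little from a few extra units. They also observed that a size penalty enforces this property. Lemma 2 is a maximal function version of their argument. The exact representation of B-splines is taken from [1], and Lemma 5 is a localized energy estimate of the type in [5]. Truncation and cutoff arguments are classical [13, 14, 21], and our last step follows the Aubin–Nitsche argument [15]. That networks can exploit a finite quadrature rule is known [11, 12]. Theorem 3 quantifies the resulting error.

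The scope differs from [1] in two ways. Our networks have arbitrary depth and weights with $O(\log n)$ binary digits, rather than fixed depth and real weights. Our upper bounds hold on average over sizes, or for a size selected from the data, and are not claimed for every size.

Section 2 describes the problem and the method. Section 3 contains the error analysis, and Section 4 lists the remaining questions.

## 2 Preliminaries

Let $\Omega=(0,1)^d$, $d\ge2$, and let $u^*\in H_0^1(\Omega)$ be the weak solution of
$$-\Delta u+wu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$
Here $w$ is a fixed Borel function with $0\le w\le c_w$, and $f$ is a Borel function with $|f|\le1$. Write
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v+wuv,\qquad \|\cdot\|_p=\|\cdot\|_{L^p(\Omega)},\qquad Z_q=W^{2,q}(\Omega)\cap H^1_0(\Omega).$$

**Lemma 1.** *Let $2\le q<\infty$ and $g\in L^q(\Omega)$. The solution $z$ of (1) with source $g$ lies in $Z_q$, and $\|z\|_{W^{2,q}}\le C(d,c_w)\,q\,\|g\|_q$.*

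*Proof.* See Appendix A.1. ∎

In particular, $u^*$ is bounded in $C^1(\overline\Omega)$ uniformly in $f$. The energy density and its first variation are
$$E(v)=\tfrac12|\nabla v|^2+\tfrac12wv^2-fv,\qquad R(v,\phi)=\nabla v\cdot\nabla\phi+(wv-f)\phi .$$
Green's formula gives
$$\int_\Omega R(v,\phi)=a(v-u^*,\phi)+\int_{\partial\Omega}\phi\,\partial_{\mathbf n}u^*. \tag{2}$$

Let $n$ be the number of samples, $\ell=\lceil\log_2n\rceil$ and $\sigma(t)=\max\{t,0\}^2$.

**Definition 1.** A network is a directed acyclic graph with inputs $x_1,\dots,x_d$. Each other node applies $\sigma$ or the identity to an affine combination of its predecessors, and the last node is the output. All weights and biases lie in $2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell]$, and their total number is the *size*. The class $\mathcal N_k$ consists of the functions $v$ computed by networks of size at most $k$ such that $|v|\le\mathcal B$ and $|\nabla v|\le\mathcal B$ on $\overline\Omega$.

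We fix $\mathcal B\ge C_0+2$, where $C_0=C_0(d,c_w)$ is the constant of Lemma 3. Listing the nodes and edges of a network shows that
$$\log\#\mathcal N_k\le Ck\ell\qquad(k\le3n). \tag{3}$$

Call a number *short* if it has $O(\ell)$ binary digits. Multiplication by a short number costs size $O(1)$, by expansion in base $2^\ell$. Sums and products of values already computed also cost $O(1)$, since
$$4xy=\sigma(x+y)+\sigma(-x-y)-\sigma(x-y)-\sigma(y-x).$$

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent uniform samples on $\Omega$ and $\partial\Omega$. Denote their empirical means by $P_n$ and $P_n'$, and put $Pg=\int_\Omega g$. The deep Ritz solution is
$$\widehat u_k\in\arg\min_{v\in\mathcal N_k}\widehat{\mathcal L}_\lambda(v),\qquad \widehat{\mathcal L}_\lambda(v)=P_nE(v)+\frac\lambda2|\partial\Omega|\,P_n'v^2 .$$
Ties are broken by any fixed ordering of the networks.

Throughout, $K_0\le K\le n$ for a large constant $K_0$, so that $n$ and $\ell$ are large. We put
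$$\gamma=K\ell/n .$$
Constants depend only on $d,c_w,\mathcal B$. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C\ell^CB$. The two-sided versions are $\asymp$ and $\approx$. A *dyadic* number is a power of $2$.

We will use one elementary inequality several times. Let $B\subset\mathbb R^j$ be a box with sides $\asymp r$, and suppose that $|\nabla v|\lesssim1$ and $\|v\|_{L^1(B)}\lesssim r^{j+1}$. Then
$$\|v\|_{L^\infty(B)}\lesssim\|v\|_{L^1(B)}^{1/(j+1)}. \tag{4}$$
Indeed, if $M=\sup_B|v|$, then $|v|\ge M/2$ on a set of measure $\gtrsim\min\{M,r\}^j$.

## 3 Error Analysis

The following property takes the place of Galerkin orthogonality. Let $C_1$ be a constant so large that the constructions from $O(h^{-d})$ B-splines in Lemma 5 and Theorem 1 have size at most $C_1h^{-d}$.

**Definition 2.** Let $h\le1/8$ be dyadic, with $C_1h^{-d}\le K$ and $h^{d+2}\ge\ell/n$. A function $u\in\mathcal N_k$, $K\le k<2K$, is *$h$-stable* if
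$$\widehat{\mathcal L}_\lambda(u)\le\widehat{\mathcal L}_\lambda(v)+mh^{d+2}\qquad\text{for all }1\le m\le K,\ v\in\mathcal N_{k+m}. \tag{5}$$

Put $L_k=\widehat{\mathcal L}_\lambda(\widehat u_k)$, which is nonincreasing in $k$, and
$$D=L_K-L_{3K},\qquad \tau_k=\max_{1\le m\le K}\frac{L_k-L_{k+m}}m .$$
Then $\widehat u_k$ satisfies (5) whenever $h^{d+2}\ge\tau_k$.

**Lemma 2.** *For $0<\alpha\le1/2$,*
$$\frac1K\sum_{k=K}^{2K-1}\tau_k^\alpha\le2(D/K)^\alpha .$$

*Proof.* Fix $t>0$. Take the smallest $k_1\in[K,2K)$ with $\tau_{k_1}>t$, and let $m_1$ attain the maximum in its definition. Repeat with the smallest such $k_2\ge k_1+m_1$, and so on. The intervals $[k_i,k_i+m_i)$ are disjoint and cover all $k\in[K,2K)$ with $\tau_k>t$. Moreover,
$$t\sum_im_i\le\sum_i(L_{k_i}-L_{k_i+m_i})\le D.$$
So the $j$-th largest $\tau_k$ is at most $D/j$. Summing over $j$ proves the claim. ∎

### 3.1 Approximation error

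Let $r\le1/8$ be dyadic. A *cell* $T$ is an open cube of the grid $r\mathbb Z^d$, and $jT$ is the concentric cube of side $jr$. Let $N_T$ be the tensor product quadratic B-spline with support $\overline{3T}$. These functions are nonnegative and sum to one.

For $T\subset\Omega$, let $\psi_T$ be the signed sum of the $N_{T'}$ over the mirror images $T'$ of $T$, with a change of sign for each reflection in a hyperplane $x_i\in\mathbb Z$. On $\overline\Omega$ it vanishes outside $3T$ and on $\partial\Omega$. Define
$$V_r=\operatorname{span}\{\psi_T:T\subset\Omega\},\qquad Q_rz=\sum_{T\subset\Omega}\Big(r^{-d}\int_Tz\Big)\psi_T,\qquad b_T=\sum_{T'\subset5T}N_{T'} .$$
The function $b_T$ takes values in $[0,1]$, equals $1$ on $3T$ and vanishes outside $7T$.

A univariate quadratic B-spline is a combination of four translates of $\sigma$. Thus $N_T$, $\psi_T$ and $b_T$ are computed on $\overline\Omega$ by networks of size $O(1)$ when $r$ is short.

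**Lemma 3.** *Let $2\le q<\infty$.*

*(i) $V_{2r}\subset V_r$, and $(r^d\sum_T|v_T|^q)^{1/q}\lesssim\|v\|_q$ for $v=\sum_Tv_T\psi_T$.*

*(ii) For $z\in Z_q$ we have $\|Q_rz\|_q\lesssim\|z\|_q$ and $\|\nabla^i(z-Q_rz)\|_q\lesssim r^{2-i}\|\nabla^2z\|_q$, $i=0,1,2$.*

*(iii) For $r\ge1/n$ there is a deterministic $U_r\in V_r$ with short coefficients and $|U_r|,|\nabla U_r|\le C_0(d,c_w)$, such that $\xi_r=u^*-U_r$ satisfies*
$$|\xi_r|\lesssim\ell r^2,\qquad|\nabla\xi_r|\lesssim\ell r,\qquad\|\nabla^2\xi_r\|_{L^q(T)}\lesssim\ell r^{d/q}\quad(T\subset\Omega,\ q\le d). \tag{6}$$

*Proof.* See Appendix A.2. ∎

### 3.2 Statistical error

**Lemma 4.** *Let $\mathcal F$ be a deterministic finite family of bounded functions on $\Omega$, with $\log\#\mathcal F\lesssim V$ and $V\ge\ell$. With probability at least $1-n^{-3}$, every $g\in\mathcal F$ satisfies*
$$|(P_n-P)g|\lesssim\sqrt{\frac VnPg^2}+\frac Vn\sup|g| .$$
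*Consequently, for every $\eta>0$,*
$$|(P_n-P)g|\le\eta Pg^2+C(\eta^{-1}+\sup|g|)\frac Vn, \tag{7}$$
*and for $g\ge0$,*
$$|(P_n-P)g|\le\frac12Pg+C\frac Vn\sup g. \tag{8}$$
*The same holds on $\partial\Omega$.*

*Proof.* Use Bernstein's inequality [19], a union bound and Young's inequality. For (8), use also $Pg^2\le(\sup g)Pg$. ∎

In Sections 3.3–3.6 we fix $f$ and $p\in[d/(d-1),2]$, and we assume $\lambda\ge n^2$. We apply Lemma 4 to a bounded number of families, each defined without reference to the samples. They are of two kinds.

- *Large* families are indexed by a member of $\mathcal N_{3K}$ and $O(K\ell)$ further bits. By (3) we may take $V/n=\gamma$.
- *Small* families have $n^{O(1)}$ members, and we take $V=\ell$.

Let $\mathcal G$ be the event on which all these estimates hold. Its probability is at least $1-Cn^{-3}$.

### 3.3 Error from the boundary penalty method

**Lemma 5.** *On $\mathcal G$ we have $D\lesssim\ell^2K^{-2/d}+\gamma$. Moreover, every $h$-stable $u$ satisfies*
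$$\|u-u^*\|_{H^1}^2\lesssim\ell^2h^2+\gamma,\qquad\|u\|_{L^1(\partial\Omega)}\lesssim\gamma,\qquad\|u\|_{L^p(\partial\Omega)}\lesssim\gamma+\gamma^{1/p+1/d}. \tag{9}$$

*Proof.* For $v\in\mathcal N_{3K}$ put $e=v-u^*$ and $\mathcal X(v)=\widehat{\mathcal L}_\lambda(v)-P_nE(u^*)$. By (2),
$$P(E(v)-E(u^*))=\tfrac12a(e,e)+\int_{\partial\Omega}v\,\partial_{\mathbf n}u^* .$$
Also $|E(v)-E(u^*)|\lesssim|e|+|\nabla e|$. Since $|v|\le\mathcal B$, Friedrichs' inequality gives
$$\|e\|_{H^1}^2\lesssim a(e,e)+\|v\|_{L^1(\partial\Omega)}.$$
Apply (8) to the large families $|v|$ and $|v|^p$ on the boundary. This gives
$$\|v\|_{L^s(\partial\Omega)}\lesssim(P_n'v^2)^{1/2}+\gamma^{1/s}\|v\|_{L^\infty(\partial\Omega)},\qquad s\in\{1,p\}. \tag{10}$$
Now apply (7), with a small $\eta$, to the large family $E(v)-E(u^*)$. Using (10) with $s=1$, Young's inequality and $1/\lambda\le\gamma$, we obtain
$$\mathcal X(v)\ge c\|e\|_{H^1}^2+c\lambda P_n'v^2-C\gamma. \tag{11}$$

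If $C_1h^{-d}\le K$, then $U_h\in\mathcal N_K$. This function vanishes on $\partial\Omega$, so (6) and (7) give $\mathcal X(U_h)\lesssim\ell^2h^2+\gamma$. Taking $h\asymp K^{-1/d}$ and using (11) bounds $D$.

If $u$ is $h$-stable, then $\mathcal X(u)\le\mathcal X(U_h)+h^{d+2}$. Hence (11) gives the first estimate in (9), and also $(P_n'u^2)^{1/2}\lesssim\ell/n\le\gamma$. The second estimate follows from (10). Applying (4) on each face gives $\|u\|_{L^\infty(\partial\Omega)}\lesssim\gamma^{1/d}$, and (10) then gives the third. ∎

### 3.4 Error in the maximum norm

The energy estimate would allow the approximation error $\ell^2h^2$ to concentrate in a small region. The next theorem shows that only the statistical part can produce large values.

**Theorem 1.** *On $\mathcal G$, let $u$ be $h$-stable. Then $e=u-u^*$ has a decomposition $e=e_1+e_2$, given by a formula in $u$ and $h$ that does not involve the samples, such that*
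$$|e_1|\lesssim\ell^3h,\qquad|e_1|\le|e|+C\ell h^2,\qquad|\nabla e_2|\le2\mathcal B,\qquad\|e_2\|_{H^1}^2\lesssim\gamma,$$
*and $|e_2|\le|u|$ on $\partial\Omega$. Moreover $\|e_2\|_\infty\lesssim\sqrt\ell\,\gamma^{1/d}$, so that*
$$\|u-u^*\|_\infty\lessapprox h+\gamma^{1/d}.$$

*Proof.* Put $y=u-U_h=e+\xi_h$, so $|\nabla y|\le2\mathcal B$. For $t\ge0$ define
$$G_t(s)=\frac{\sigma(s-t)-\sigma(s-t-h)-\sigma(-s-t)+\sigma(-s-t-h)}{2h}.$$
This function is odd and vanishes on $[-t,t]$. It satisfies $0\le G_t'\le1$ and $|G_t(s)|\ge|s|-t-h$. Let $t_j=j\ell^2h$ and $g_j=G_{t_j}(y)$ for $0\le j\le\ell$.

*Step 1: a competitor.* Fix $j\ge1$, and put $g=g_j$ and $v=u-g$. At every point, $v$ lies between $u$ and $U_h$, and $\nabla v$ is a convex combination of $\nabla u$ and $\nabla U_h$. So $v$ satisfies the bounds of Definition 1, and $|v|\le|u|$ on $\partial\Omega$.

To bound the size of $v$, let
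$$A=\{|y|>t_j\},\qquad A'=\{|y|>t_j-2\mathcal Bh\},$$
as subsets of $\Omega$. We may assume that $A$ is nonempty, since otherwise $g=0$ and (13) below is trivial.

Let $I$ be the set of cells $T\subset\mathbb R^d$ of side $h$ for which $3T$ meets $A$. Every point of $\Omega$ within distance $h$ of $A$ lies in $A'$. Hence $\#I\lesssim h^{-d}|A'|$.

The function $\zeta=\sum_{T\in I}N_T$ equals $1$ on $A$. Let $U'$ consist of the $O(\#I)$ terms of $U_h$ whose supports meet that of $\zeta$. Then $g=\zeta\,G_{t_j}(u-U')$ on $\overline\Omega$. Thus $v\in\mathcal N_{k+m}$ with $m\lesssim h^{-d}|A'|$ and $m\le K$. By (5),
$$P_n(E(u)-E(v))\lesssim h^2|A'|. \tag{12}$$

*Step 2: the energy of the truncated part.* By (2),
$$P(E(u)-E(v))=a(y,g)-a(\xi_h,g)-\tfrac12a(g,g)+\int_{\partial\Omega}g\,\partial_{\mathbf n}u^* .$$
The properties of $G_t$ give $a(y,g)\ge a(g,g)$. By (6),
$$|a(\xi_h,g)|\lesssim\ell h|A|^{1/2}\|g\|_{H^1}.$$
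On the boundary $|g|\le|u|$. So by (9) the boundary integral is $O(\gamma)$, and $\|g\|_{H^1}^2\lesssim a(g,g)+\gamma$.

The functions $E(u)-E(v)$ form a large family indexed by $(u,h,j)$, and they are bounded by $C(|g|+|\nabla g|)$. Combining (7) and (12) with Young's inequality yields
$$\|g_j\|_{H^1}^2\lesssim\ell^2h^2|A'|+\gamma. \tag{13}$$

*Step 3: iteration.* On $A'$ we have $|g_{j-1}|\ge\ell^2h/2$. Chebyshev's inequality and (13) give
$$\|g_j\|_{H^1}^2\le C\ell^{-2}\|g_{j-1}\|_2^2+C\gamma\le\tfrac12\|g_{j-1}\|_{H^1}^2+C\gamma .$$
Since $\|g_0\|_{H^1}\lesssim1$ and $2^{-\ell}\le\gamma$, we get $\|g_\ell\|_{H^1}^2\lesssim\gamma$. Set $e_2=g_\ell$ and $e_1=y-g_\ell-\xi_h$. The pointwise bounds follow from (6) and the properties of $G_t$.

Finally, the potential estimate [16, Lemma 7.16] gives
$$|e_2(x)|\lesssim\|e_2\|_1+\int_\Omega|\nabla e_2(x')|\,|x-x'|^{1-d}\,dx'.$$
Split the integral at $|x-x'|=\rho=\gamma^{1/d}$. Use the gradient bound inside and the Cauchy–Schwarz inequality outside. The result is
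$$|e_2(x)|\lesssim\sqrt\gamma+\rho+\sqrt{\gamma\ell}\,\rho^{1-d/2}\lesssim\sqrt\ell\,\gamma^{1/d}.\qquad∎$$

### 3.5 Local residuals

We next estimate $a(e,\psi_T)$. Adding a multiple of $\psi_T$ to $u$ may violate the gradient constraint. We therefore first make room by mixing $u$ locally with $U_r$.

For a cell $T\subset\Omega$ of side $r$, put
$$B_T=7T\cap\Omega,\qquad\chi_T=b_T^{4\ell},\qquad\varepsilon=2^{-4\ell},\qquad\delta_r=h^{1+d/2}r^{d/2}.$$
The cutoff $\chi_T$ has size $O(\ell)$ and satisfies
$$|\nabla\chi_T|\lesssim\frac\ell r(\chi_T+\varepsilon),\qquad|\nabla\chi_T|^2\lesssim\frac{\ell^2}{r^2}\chi_T,\qquad|\nabla^2\chi_T|\lesssim\frac{\ell^2}{r^2}. \tag{14}$$
For the first inequality, distinguish the cases $b_T\ge1/2$ and $b_T<1/2$.

**Lemma 6.** *In the setting of Theorem 1, suppose that $\gamma\le\ell^{-2d}$, and let $r$ be dyadic with $\ell^5h\le r\le\ell^{-3}$. There are numbers $m_T\in[0,r^d]$ with $\sum_Tm_T\lesssim\gamma$ such that every cell $T\subset\Omega$ of side $r$ satisfies*
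$$r|a(e,\psi_T)|\lesssim|a(e,\chi_T\xi_r)|+\ell^{4d+4}\Big(\delta_r+r^{-2}\int_{B_T}e_1^2+m_T\Big). \tag{15}$$

*Proof.* Note that $\varepsilon\le\ell/n\le h^{d+2}\le\min\{\delta_r,r^d\}$. Since $e$ and $\nabla e$ are bounded, we always have
$$r|a(e,\psi_T)|\lesssim r^d. \tag{16}$$

*Step 1: good cells.* Put
$$\mu_T=\|e_2\|^2_{H^1(B_T)}+\int_{\partial\Omega\cap\partial B_T}|u| .$$
Theorem 1 and (9) give $\sum_T\mu_T\lesssim\gamma$. Call $T$ *good* if $\mu_T\le\ell^{-4d-4}r^d$. For the other cells, (15) follows from (16) with $m_T=\min\{r^d,\mu_T\}$.

Let $T$ be good. If $7T\subset\Omega$, let $c_T$ be the mean of $e_2$ on $B_T$, rounded to a multiple of $\varepsilon$. Otherwise $B_T$ has a face on $\partial\Omega$, and we put $c_T=0$. In both cases $\chi_Tc_T=0$ on $\partial\Omega$, and $|c_T|\le1$ by Theorem 1.

Apply the $L^1$ Poincaré inequality in the first case and the $L^1$ Friedrichs inequality in the second. Before rounding, they give $\|e_2-c_T\|_{L^1(B_T)}\lesssim\ell^{-2d-2}r^{d+1}$. By (4), $|e_2-c_T|\lesssim r\ell^{-2}$ on $B_T$, and rounding preserves this bound. The $L^2$ versions of the same inequalities now give
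$$r^{-2}\int_{B_T}(e_2-c_T)^2\lesssim\mu_T+\varepsilon. \tag{17}$$
In the second case we used $e_2^2\le r|u|$ on the boundary face.

Define $y_T=u-U_r-c_T=(e-c_T)+\xi_r$. By Theorem 1, (6) and the range of $r$,
$$|e-c_T|+|y_T|\lesssim r\ell^{-2}\quad\text{on }B_T. \tag{18}$$

*Step 2: an admissible variation.* Write $\chi=\chi_T$. Fix a dyadic constant $c_*>0$ such that $c_*r\psi_T$ and its gradient are bounded by $1$. Both vanish where $\chi\ne1$. Put
$$\phi=\pm c_*r\psi_T-\chi y_T,$$
with the sign chosen so that $\pm a(e,\psi_T)\le0$. For dyadic $s\asymp h^{1+d/2}r^{-d/2}$ with $s\le1/4$, let
$$v=u+s(\phi-\varepsilon u).$$
Then
$$\nabla v=(1-s\chi-s\varepsilon)\nabla u+s\chi\nabla U_r\pm sc_*r\nabla\psi_T-sy_T\nabla\chi .$$
By (14) and (18), $|y_T\nabla\chi|\le\chi+\varepsilon$. Therefore
$$|\nabla v|\le(1-s\chi-s\varepsilon)\mathcal B+s\chi(C_0+2)+s\varepsilon\le\mathcal B .$$
Likewise,
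$$v=(1-s\chi-s\varepsilon)u+s\chi(U_r+c_T)\pm sc_*r\psi_T$$
satisfies $|v|\le\mathcal B$, and $|v|\le|u|$ on $\partial\Omega$.

Only $O(1)$ terms of $U_r$ matter on the support of $\chi$. So $v\in\mathcal N_{k+m}$ with $m\lesssim\ell$. We have $m\le K$, because $h\le\ell^{-8}$.

Lemma 4 for the small family of indicators $1_{B_T}$ gives $P_n1_{B_T}\lesssim r^d$. Expanding the quadratic energy in (5), we find
$$0\le sP_nR(u,\phi)+Cs\varepsilon+Cs^2r^d+C\ell h^{d+2}.$$
By the choice of $s$,
$$P_nR(u,\phi)\ge-C\ell\delta_r. \tag{19}$$

*Step 3: passing from samples to integrals.* Write $\phi=\phi^0-\chi(e-c_T)$, where $\phi^0=\pm c_*r\psi_T-\chi\xi_r$. Then
$$R(u,\phi)=R(u^*,\phi^0)+F_T,\qquad F_T=\nabla e\cdot\nabla\phi+we\phi-R(u^*,\chi(e-c_T)).$$

The functions $R(u^*,\phi^0)$ form a small family, indexed by $r$, $T$ and the sign. They are bounded by $C1_{B_T}$. They have mean zero, because $\phi^0$ vanishes on $\partial\Omega$. Hence
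$$|P_nR(u^*,\phi^0)|\lesssim\sqrt{r^d\ell/n}+\ell/n\lesssim\delta_r. \tag{20}$$

By (2), $PF_T\le a(e,\phi)+C\mu_T$. Put
$$S_T=\int_{B_T}\big(\ell^2r^{-2}(e-c_T)^2+e^2\big).$$
Since $|\phi|+|\nabla\phi|\lesssim\chi+\varepsilon$, inequalities (14) and (18) give
$$|F_T|\lesssim1_{B_T},\qquad PF_T^2\lesssim\int_\Omega\chi|\nabla e|^2+S_T+\varepsilon. \tag{21}$$

The sums $F_I=\sum_{T\in I}F_T$, over sets $I$ of good cells, form a large family. Indeed, for given $(u,h,r)$ there are at most $2^K$ such sets. Bounded overlap gives $|F_I|\lesssim1$ and $PF_I^2\le7^d\sum_{T\in I}PF_T^2$. For a small constant $\eta>0$, define
$$\nu_T=\big[(P_n-P)F_T-\eta PF_T^2\big]_+ .$$
Apply (7), with parameter $7^{-d}\eta$, to the set $I=\{T:\nu_T>0\}$. This gives $\sum_T\nu_T\lesssim\gamma$.

*Step 4: conclusion.* From (19) and (20),
$$-a(e,\phi)\le C\ell\delta_r+C\mu_T+\eta PF_T^2+\nu_T. \tag{22}$$
The left side equals
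$$c_*r|a(e,\psi_T)|+a(e,\chi\xi_r)+a(e,\chi(e-c_T)).$$
The second inequality in (14) and Young's inequality give
$$a(e,\chi(e-c_T))\ge\frac12\int_\Omega\chi|\nabla e|^2-CS_T.$$
For small $\eta$, this integral absorbs the gradient term that (21) contributes to (22). By (17),
$$S_T\lesssim\ell^2\Big(r^{-2}\int_{B_T}e_1^2+\mu_T+\varepsilon\Big).$$
This proves (15) with $\mu_T+\nu_T$ in place of $m_T$. By (16) we may take $m_T=\min\{r^d,\mu_T+\nu_T\}$. ∎

### 3.6 Error in $L^p$

**Theorem 2.** *Let $d/(d-1)\le p\le2$. On $\mathcal G$, every $h$-stable $u$ satisfies*
$$\|u-u^*\|_p\lessapprox h^2+\gamma^{1/p+1/d}.$$

*Proof.* Let $q=p/(p-1)\in[2,d]$ and $\beta=1/p+1/d\le1$. Choose dyadic numbers
$$H\asymp\ell^{-4},\qquad r_0\asymp\ell^{4d+16}h.$$
We may assume $r_0\le H$ and $\gamma\le\ell^{-2d}$, since otherwise the claim follows from $\|e\|_\infty\lesssim1$. For $z\in Z_q$ define
$$\|z\|_*=H^{-2}\|z\|_q+\|\nabla^2z\|_q,\qquad\Theta=\sup_{\|z\|_*\le1}a(e,z)<\infty .$$

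If $z$ solves (1) with source $g$, where $\|g\|_q=1$, then
$$\int_\Omega eg=a(e,z)-\int_{\partial\Omega}u\,\partial_{\mathbf n}z.$$
Lemma 1, the trace inequality and (9) therefore give
$$\|e\|_p\lesssim\ell^8\Theta+\gamma^\beta. \tag{23}$$

To bound $\Theta$, let $\|z\|_*\le1$ and decompose over dyadic $r$:
$$z=(z-Q_{r_0}z)+\sum_{r_0\le r\le H}z_r,\qquad z_H=Q_Hz,\qquad z_r=Q_rz-Q_{2r}z\quad(r<H).$$
By (9) and Lemma 3,
$$|a(e,z-Q_{r_0}z)|\lesssim r_0(\ell h+\sqrt\gamma).$$
Lemma 3 also gives $z_r\in V_r$ and $\|z_r\|_q\lesssim r^2$. Thus $z_r=\sum_T\pm r\omega_T\psi_T$ with $\omega_T\ge0$ and
$$\Big(r^d\sum_T\omega_T^q\Big)^{1/q}\lesssim r. \tag{24}$$
Multiply (15) by $\omega_T$ and sum over $T$. We estimate the four resulting terms.

First, since $d\ge2$,
$$\sum_T\omega_T\delta_r\lesssim r^{1-d}\delta_r=h^2(h/r)^{d/2-1}\le h^2 .$$

Second, Hölder's inequality and Theorem 1 give
$$\sum_T\omega_Tr^{-2}\int_{B_T}e_1^2\lesssim r^{-1}\|e_1\|_\infty\|e_1\|_p\lesssim\frac{\ell^3h}r(\|e\|_p+\ell h^2).$$

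Third, $1\le1/\beta\le p$ and $d(1-\beta)=d/q-1$. Hence
$$\Big(\sum_Tm_T^p\Big)^{1/p}\le\Big(\sum_Tm_T^{1/\beta}\Big)^\beta\lesssim r^{d/q-1}\gamma^\beta .$$
Together with (24), this gives $\sum_T\omega_Tm_T\lesssim\gamma^\beta$.

The fourth term is again a value of the functional $a(e,\cdot)$. With suitable signs,
$$\sum_r\sum_T\omega_T|a(e,\chi_T\xi_r)|=a(e,z'),\qquad z'=\sum_r\sum_T\pm\omega_T\chi_T\xi_r\in Z_q .$$
By (6) and (14), $\|\chi_T\xi_r\|_*\lesssim\ell^3r^{d/q}$. Bounded overlap on each level and (24) give
$$\|z'\|_*\lesssim\ell^3\sum_{r\le H}r\lesssim\ell^{-1}.$$
So this term is at most $C\Theta/\ell$.

There are at most $\ell$ levels, and $\sum_r1/r\le2/r_0$. Altogether,
$$\Theta\lesssim\ell^{-1}\Theta+\ell^{-9}\|e\|_p+\ell^{4d+5}(h^2+\gamma^\beta)+r_0(\ell h+\sqrt\gamma).$$
Insert (23) and absorb the multiples of $\Theta/\ell$. Since $h\sqrt\gamma\le h^2+\gamma$, we obtain $\Theta\lessapprox h^2+\gamma^\beta$. Now (23) completes the proof. ∎

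### 3.7 Lower bounds

**Theorem 3.** *For every $\lambda>0$ and $1\le p\le\infty$,*
$$\mathcal R_p(K,n)\gtrsim(K\ell)^{-2/d}+(K/n)^{1/p+1/d}+\ell^{-d-1}K/n .$$
*The same holds if the average over $k$ is replaced by any single $k\in[K,2K)$.*

*Proof.* We prove the three bounds separately. Each argument applies both to the average and to a single $k$.

*Approximation.* Fix a nonzero $\varphi\in C_c^\infty(\Omega)$, and divide $\Omega$ into $M^d$ equal cubes. Place a rescaled copy of $\varphi$, multiplied by $cM^{-2}$, in each cube of an arbitrary subcollection. For small $c$, all the resulting functions solve (1) with $|f|\le1$.

By the Varshamov–Gilbert bound [20], at least $2^{M^d/8}$ of them have pairwise $L^1$ distances $\gtrsim M^{-2}$. By (3), this number exceeds $\#\mathcal N_{2K}$ for some $M^d\asymp K\ell$. One of these solutions is then at distance $\gtrsim M^{-2}$ from all of $\mathcal N_{2K}$.

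*Overfitting in a ball.* Let $x_0$ be the center of $\Omega$. Let $\rho$ be dyadic and within a factor $2$ of $c_2(K/n)^{1/d}$, where $c_2$ is small. Take $\varphi\in C_c^\infty(B(0,2))$ with $\varphi=1-|x|^2$ on $B(0,1)$, and put
$$u^*=c_1\rho^2\varphi\big((x-x_0)/\rho\big).$$
For small $c_1$, the source satisfies $|f|\le1$. It vanishes outside $B(x_0,2\rho)$, and $f\ge2dc_1$ on $B(x_0,\rho)$.

If $K_0$ is large, so is $n\rho^d$. By Chebyshev's inequality, with probability at least $1/2$, both $B(x_0,\rho/2)$ and $B(x_0,2\rho)$ contain $\asymp n\rho^d$ samples. We work on this event.

Let $N$ be the number of samples in $B(x_0,\rho)$, and put $v_0=1-|x-x_0|^2/\rho^2$. Divide $[0,1]$ into $M$ equal intervals, where $M$ is dyadic and $8(N+1)\le M<16(N+1)$. For each of these $N$ samples, mark a closed interval containing $v_0(X_i)$.

Let $\Phi$ vanish on $(-\infty,0]$ and have a continuous derivative that is piecewise linear on this grid. Set $\Phi'=0$ at $0$ and at the endpoints of marked intervals, and $\Phi'=1$ at all other nodes. At most $2N+1$ nodal values vanish, so $\Phi(t)\ge t-1/4$ on $[0,1]$.

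The function $v=\frac\rho2\Phi(v_0)$ has the following properties.

- It vanishes outside $B(x_0,\rho)$, and $0\le v\le\rho/2$ and $|\nabla v|\le1$.
- It is at least $\rho/4$ on $B(x_0,\rho/2)$.
- Its gradient vanishes at every $X_i$.
- Its size is $O(M)$, because $\Phi$ is a combination of the $\sigma(t-j/M)$ with short coefficients.

For small $c_2$ we therefore have $v\in\mathcal N_K$ and
$$\widehat{\mathcal L}_\lambda(v)\le C\rho^{d+2}-c\rho^{d+1}\le-\tfrac c2\rho^{d+1}.$$
For every $k\ge K$ it follows that
$$P_n(f\widehat u_k)\ge-\widehat{\mathcal L}_\lambda(\widehat u_k)\gtrsim\rho^{d+1}.$$
Since $P_n|f|\lesssim\rho^d$, we get $\|\widehat u_k\|_\infty\gtrsim\rho$, while $\|u^*\|_\infty\lesssim\rho^2$. By the gradient bound, $|\widehat u_k-u^*|\gtrsim\rho$ on a set of measure $\gtrsim\rho^d$. Thus $\|\widehat u_k-u^*\|_p\gtrsim\rho^{1+d/p}$.

*Overfitting at scattered points.* Let $T_0$ be a cell of side $1/8$ with $7T_0\subset\Omega$. Put $u^*=c_1x_1b_{T_0}$ with $c_1$ small and dyadic. Then $u^*\in\mathcal N_K$, and its source $f$ satisfies $|f|\le1$.

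With probability at least $1/2$, the cell $T_0$ contains $\gtrsim n$ samples, and all the $X_i$ have mutual distances greater than $8\cdot2^{-3\ell}$ in the maximum metric. On this event choose $\lfloor cK\rfloor$ samples in $T_0$. For each of them, take the cell $T$ of side $2^{-3\ell}$ that contains it, and subtract from $u^*$ the function
$$c_1(x_1-x_{T,1})b_T,$$
where $x_T$ is the center of $T$.

These corrections have disjoint supports, and for small $c$ and $c_1$ the result lies in $\mathcal N_K$. At each chosen sample the gradient becomes zero and the value changes by $O(n^{-3})$. The other samples are unaffected. Using $u^*$ itself as the competitor off this event, we obtain
$$\mathbb E\min_{\mathcal N_k}\widehat{\mathcal L}_\lambda\le-\frac12\int_\Omega fu^*-c'\frac Kn. \tag{25}$$

For $0\le s\le1$, let $J(s)$ be the minimal loss over $\mathcal N_k$ for the source $sf$. Let $\widehat u_{k,s}$ be the minimizer and $e_{k,s}=\widehat u_{k,s}-su^*$ its error. The function $J$ is a minimum of finitely many affine functions, and $J(0)=0$. Except at finitely many points, $J'(s)=-P_n(f\widehat u_{k,s})$. So (25) implies
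$$\int_0^1\mathbb E\,P_n(fe_{k,s})\,ds\ge c'K/n .$$
For each fixed $s$, inequalities (8) and (4) give
$$P_n|e_{k,s}|\lesssim\|e_{k,s}\|_1+\gamma\|e_{k,s}\|_1^{1/(d+1)}$$
with probability at least $1-n^{-3}$. Averaging and using Jensen's inequality, we find
$$K/n\lesssim\mathcal R_1+\gamma\,\mathcal R_1^{1/(d+1)}+n^{-3}.$$
Therefore $\mathcal R_p\ge\mathcal R_1\gtrsim\min\{K/n,\ell^{-d-1}\}\ge\ell^{-d-1}K/n$. ∎

### 3.8 Convergence rate

To obtain a single estimator, select the size from the data by
$$\widehat k\in\arg\min_{K\le k\le3K}\{L_k+\tau k\},\qquad\tau=\ell^3\big(K^{-1-2/d}+n^{-1}\big). \tag{26}$$

**Theorem 4.** *Let $d\ge2$, $\mathcal B\ge C_0+2$, $K_0\le K\le n$ and $\lambda\ge n^2$.*

*(i) For $1\le p\le2$,*
$$\mathcal R_p(K,n)\approx K^{-2/d}+(K/n)^{\beta_p}.$$

*(ii) In the maximum norm,*
$$K^{-2/d}+(K/n)^{1/d}\lessapprox\mathcal R_\infty(K,n)\lessapprox K^{-1/d}+(K/n)^{1/d}.$$

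*(iii) If $K\ge n^{(d+2)/(d+6)}$, the formula in (i) holds for all $1\le p\le\infty$.*

*(iv) For each $f$ and $p$, these upper bounds also hold for $\|\widehat u_{\widehat k}-u^*\|_p$, with probability at least $1-Cn^{-3}$ and in expectation.*

*Proof.* The lower bounds are Theorem 3. For the upper bounds we may assume $p\ge d/(d-1)$, since the norms increase with $p$. The errors are bounded, so the complement of $\mathcal G$ contributes $O(n^{-3})$.

Let $h_k$ be the smallest dyadic number with $C_1h_k^{-d}\le K$ and $h_k^{d+2}\ge\max\{\tau_k,\ell/n\}$. If $h_k\le1/8$, then $\widehat u_k$ is $h_k$-stable. On $\mathcal G$, Theorems 1 and 2 give
$$\|\widehat u_k-u^*\|_\infty\lessapprox h_k+\gamma^{1/d},\qquad\|\widehat u_k-u^*\|_p\lessapprox h_k^2+\gamma^{\beta_p}\quad(p\le2). \tag{27}$$
If $h_k>1/8$, these bounds are trivial.

By Lemma 5, $D/K\lessapprox K^{-1-2/d}+n^{-1}$ on $\mathcal G$. Lemma 2 with $\alpha=2/(d+2)$ then yields
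$$\frac1K\sum_{k=K}^{2K-1}h_k^2\lessapprox K^{-2/d}+n^{-2/(d+2)}\lesssim K^{-2/d}+K/n .$$
The last step holds because $n^{-2/(d+2)}$ is a weighted geometric mean of $K^{-2/d}$ and $K/n$. Averaging (27) proves (i), and the Cauchy–Schwarz inequality gives (ii).

In the range of (iii), we have $K^{-2/d}\le(K/n)^{1/2+1/d}$ and $K^{-1/d}\le(K/n)^{1/d}$. For $p>2$, Hölder's inequality gives
$$\mathcal R_p\le\mathcal R_2^{2/p}\,\mathcal R_\infty^{1-2/p}\lessapprox(K/n)^{1/p+1/d}.$$

For (iv), Lemma 5 gives $\tau K>D$ on $\mathcal G$. Hence $\widehat k<2K$, and (26) implies $\tau_{\widehat k}\le\tau$. Thus $h_{\widehat k}^2\lessapprox K^{-2/d}+K/n$. Apply (27), and interpolate as above when $p>2$. ∎

**Corollary 1.** *For $1\le p\le2$, take $\lambda\ge n^2$ and $K\asymp n^{d\beta_p/(d\beta_p+2)}$. Then*
$$\sup_{|f|\le1}\mathbb E\|\widehat u_{\widehat k}-u^*\|_p\lessapprox n^{-2\beta_p/(d\beta_p+2)} .$$
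*No choice of $k=k(n)$ and $\lambda=\lambda(n)>0$ improves this rate for $\widehat u_k$ by more than logarithmic factors. For $p=2$ the rate is $n^{-2(d+2)/(d(d+6))}$.*

*Proof.* This choice of $K$ balances the two terms in Theorem 4. For $K_0\le k\le n$, optimality follows from Theorem 3. For $k<K_0$, the first construction in its proof gives error $\gtrsim\ell^{-2/d}$. For $k>n$, the second construction, with $K=n$, gives error $\gtrsim1$. ∎

## 4 Conclusions and Extensions

We have determined the error of the sampled deep Ritz method in $L^p$, $1\le p\le2$, up to logarithms. The approximation term gains a full order over the energy norm, as it does for finite elements. The statistical term is the square of its energy norm bound for $p\le d/(d-1)$. For larger $p$ it is governed by overfitting in a ball of radius $(K/n)^{1/d}$.

The upper bounds use only the stability property (5). An optimization error $\mathcal E_{opt}$ therefore adds at most $\mathcal E_{opt}^{2/(d+2)}$ in Theorem 4(i) and $\mathcal E_{opt}^{1/(d+2)}$ in Theorem 4(ii), up to logarithms.

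Three questions remain. For $p>2$ and small networks our bounds do not match. In particular, they place the best maximum norm exponent between $1/(2d)$ and $2/(3d)$. Our competitors append layers to the trained network, so the upper bounds do not cover classes of fixed depth. Finally, we do not know whether the upper bounds hold at every size.

## A Appendix

### A.1 Proof of Lemma 1

Let $S$ be the inverse of the Dirichlet Laplacian on $\Omega$. It is symmetric and positivity preserving, and $S1\le x_1(1-x_1)/2\le1/8$. Hence its norm on every $L^q$ is at most $1/8$. The maximum principle gives $|z|\le S|g|$, so $\|g-wz\|_q\le C\|g\|_q$.

Extend $z$ and $g-wz$ to functions that are odd and $2$-periodic in each variable. Their sine expansions show that $-\Delta z=g-wz$ on the torus. The Calderón–Zygmund inequality, whose constant is $O(q)$ for $q\ge2$ [17], completes the proof. ∎

### A.2 Proof of Lemma 3

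The space $V_r$ consists of the restrictions of the $C^1$ tensor product quadratic splines on $r\mathbb Z^d$ that are odd and $2$-periodic in each variable. This gives the inclusion in (i). The B-splines that do not vanish on a cell are linearly independent there [18]. By scaling, $|v_T|\lesssim r^{-d/q}\|v\|_{L^q(T)}$, which proves (i).

The odd periodic extension of $z\in Z_q$ lies in $W^{2,q}_{\rm loc}(\mathbb R^d)$. In terms of this extension,
$$Q_rz=\sum_{T\subset\mathbb R^d}\Big(r^{-d}\int_Tz\Big)N_T.$$
This operator reproduces affine functions and satisfies
$$\|\nabla^iQ_rz\|_{L^q(T)}\lesssim r^{-i}\|z\|_{L^q(3T)},\qquad i=0,1,2.$$
Subtract an affine function on $3T$ and apply Poincaré's inequality twice. This proves (ii), with constants independent of $q$. Subtracting constants shows in the same way that $Q_r$ is bounded in $W^{1,\infty}$.

For (iii), let $q_0=\ell+2d$, so that $r^{-d/q_0}\le2^d$. Lemma 1 and (ii) give
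$$\|\nabla^i(u^*-Q_ru^*)\|_{q_0}\lesssim\ell r^{2-i}.$$
The scaled Sobolev inequality
$$\|v\|_{L^\infty(T)}\lesssim r^{-d/q_0}\big(\|v\|_{L^{q_0}(T)}+r\|\nabla v\|_{L^{q_0}(T)}\big)$$
gives the first two bounds in (6) for $u^*-Q_ru^*$, and Hölder's inequality gives the third. Let $U_r$ be $Q_ru^*$ with its coefficients rounded to multiples of $2^{-4\ell}$. This changes derivatives of order $i$ by $O(n^{-4}r^{-i})$, which preserves all the bounds. ∎
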